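\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,a4wide,theorem}
\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}
\newenvironment{proof}{{\bf Proof:}}{\hspace*{\fill}$\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\rmD}{\mathrm{D}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\EC}{\mathcal{E}}

\begin{document}

\title{Piecewise affine approximation of the data-rate limit\\ can require exponentially many triangles in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Restoration entropy is the smallest data rate above which the state of a system can be tracked with an error proportional to the initial error. Hafstein and Kawan bound it from above by optimizing over piecewise affine metrics and Lyapunov-type functions. We give a quartic planar system with integer coefficients for which every such bound, on any triangulation with $N$ triangles, exceeds the entropy by at least $1/\ln N$ when $N$ is large. This order is sharp and is attained with a constant metric on a uniform grid. Systems of degree $m+3$ give the sharp order $(\ln N)^{-1/m}$. For each fixed $p$, modified systems give the same orders for piecewise polynomials of degree $p$. We also give exponentially stable quadratic systems, with integer coefficients of size $k$, for which the piecewise affine bound stays at least of order $k$ unless the number of triangles is exponential in $k$.
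\end{abstract}

\section{Introduction}

When a sensor reports to a remote observer through a digital channel, the capacity of the channel limits how well the observer can follow the state. If the error has to stay proportional to its initial value, the critical capacity is the \emph{restoration entropy} $h_{\res}$ of Matveev and Pogromsky \cite{MP}. It can be estimated from above without computing trajectories: one chooses a Riemannian metric and some Lyapunov-type functions and checks pointwise eigenvalue inequalities \cite{PM,MP}.

Hafstein and Kawan \cite{HK} turned this estimate into an algorithm by taking the unknown functions continuous and piecewise affine (CPA) on a triangulation. The resulting semidefinite programs were too large for the available solvers, so they ran a simplified version with a constant metric. They asked how much the full version would gain once solvers improve. Kawan, Matveev and Pogromsky \cite{KMP} later proved that the infimum of the estimates over all metrics equals $h_{\res}$. Other numerical methods optimize over conformal metrics \cite{KHG} or, for sums of Lyapunov exponents, over polynomial auxiliary functions \cite{PG}. These results leave open how many simplices a prescribed accuracy requires.

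We show that this number can be exponential already in the plane, where flows have no chaos. Consider
\begin{equation}\label{eq_quartic}
 \dot u=(1+2v)(1-u^2-v)-(1+u)v^2,\qquad \dot v=2u(1+u)v^2
\end{equation}
on the invariant set $K=\{0\le v\le 1-u^2\}$. Its restoration entropy is $2/\ln2$. Let $h_N$ be the best CPA bound over all triangulations that cover $K$ with at most $N$ triangles. The shapes of the triangles and the sizes of the coefficients are unrestricted. We prove that, for all large $N$,
\[
 \frac1{\ln N}\le h_N-h_{\res}\le\frac{C}{\ln N}.
\]
The right-hand inequality is achieved by the simplified algorithm of \cite{HK} with an explicit constant metric and a uniform grid. For this system, nonconstant metrics and adaptive meshes together can therefore reduce the error by at most a constant factor, even with an exact solver.

There are three further results. For every $m\ge1$, a planar system of degree $m+3$ needs $\exp(\Theta(\ep^{-m}))$ triangles for accuracy $\ep$. For every $m$ and $p$, another planar polynomial system needs the same number when polynomials of degree $p$ are allowed on each triangle. These systems have nonhyperbolic equilibria. The third result concerns a family of quadratic systems, on compact sets attracted to a hyperbolic sink, where the cost is exponential in the size of the coefficients.

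We know of no earlier lower bound on the mesh size for this problem. The closest results are the following. Bochi and Garibaldi \cite[App.~B.2]{BG} construct a cocycle over a shift that has no extremal Riemannian norm. Ahmadi and Jungers \cite{AJ} show that, over families of switched linear systems, the number of pieces needed for a Lyapunov function is unbounded. Zhao, Zhao and Gan \cite{ZZG} bound the degree of polynomial Lyapunov functions from below, exponentially in a Lipschitz-to-decay ratio; our quadratic family is a counterpart for triangulations. Our main theorem, in contrast, determines the order of convergence for one fixed system. The dynamical ingredients are classical: the exponentially flat transition maps at semihyperbolic corners of a polycycle \cite{Il}, and canards \cite{BCDD}.

Section \ref{sec_prelim} defines the class of bounds. Section \ref{sec_strip} contains the geometric obstruction. In Section \ref{sec_systems} we construct the systems and prove the main theorems. The quadratic example is treated in Section \ref{sec_quadratic}, and Section \ref{sec_concl} discusses the scope of the results.

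\section{Preliminaries}\label{sec_prelim}

\paragraph{Notation.} Points of $\R^2$ are written $x=(u,v)$. The flow of $\dot x=f(x)$ is $\phi_t$, and a dot over a function denotes its derivative along the flow. Positive constants $c,C$ may change from line to line. They may depend on the integers $m$ and $p$, but not on $N$, $k$ or the small parameters $\ep,\delta,\xi$.

\paragraph{Upper bounds for restoration entropy.} Let $f$ be a planar polynomial vector field, and let $K$ be a compact forward-invariant set which is the closure of its interior. By \cite[Thm.~11]{MP},
\begin{equation}\label{eq_hres}
 h_{\res}(f;K)=\lim_{t\to\infty}\frac1t\max_{x\in K}\log_2\max\{1,\|\rmD\phi_t(x)\|,|\det\rmD\phi_t(x)|\}.
\end{equation}
For a function $P$ with values in the positive definite symmetric matrices, put
\[
 A:=P\,\rmD f+\rmD f^{\top}P+\dot P,
\]
and let $\lambda_1(x)\ge\lambda_2(x)$ be the roots of $\det[A(x)-\lambda P(x)]=0$.

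\begin{definition}[Certificate]\label{def_cert}
A certificate of degree $p\ge1$ and value $\Lambda\ge0$ consists of a finite triangulation covering $K$ and continuous functions $P,V_1,V_2$ on the union of its triangles. The functions are polynomials of degree at most $p$ on each triangle, $P$ is positive definite, and
\begin{equation}\label{eq_cert}
 \lambda_1+\dot V_1\le\Lambda,\qquad \lambda_1+\lambda_2+\dot V_2\le\Lambda
\end{equation}
at all points of $K$ interior to a triangle. We write $h_{N,p}(f;K)$ for the infimum of $\Lambda/(2\ln2)$ over all such certificates with at most $N$ triangles, and $h_N:=h_{N,1}$.
\end{definition}

\begin{remark}\label{rem_hk}
The algorithm of \cite{HK} takes a bound $\widetilde m\in\{1,2\}$ on the number of positive $\lambda_i$. It returns CPA functions $P,V,\mu$ and a number $Q\ge0$ with $\lambda_1\le\mu$ and $\dot V+\widetilde m\mu\le Q$. With $V_1=V/\widetilde m$ and $V_2=V$, this is a certificate of degree one and value $Q$ on the finer of the algorithm's two triangulations. So lower bounds for $h_N$ apply to every output of the algorithm. The estimate of \cite{KMP} corresponds to $V_1=V_2=0$.
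\end{remark}

\begin{lemma}\label{lem_W}
For a certificate of value $\Lambda$, put $W:=V_2+\ln\det P$. Along every orbit arc in the interior of $K$,
\begin{equation}\label{eq_W}
 W(x(t_2))-W(x(t_1))\le\int_{t_1}^{t_2}\bigl(\Lambda-2\dv f(x(t))\bigr)\,\rmd t\qquad(t_1\le t_2).
\end{equation}
Moreover, $h_{\res}(f;K)\le\Lambda/(2\ln2)$. If $p=1$, then $W$ is concave on each triangle.
\end{lemma}

\begin{proof}
Orbits are analytic, so a compact arc splits into finitely many arcs, each contained in one closed triangle. On each of them \eqref{eq_cert} holds, by continuity, for the polynomials of that triangle. Now \eqref{eq_W} follows from
\[
 \lambda_1+\lambda_2=\operatorname{tr}(P^{-1}A)=2\dv f+\tfrac{\rmd}{\rmd t}\ln\det P.
\]
By Liouville's formula, $|\det\rmD\phi_t|^2=O(\rme^{\Lambda t})$. Nonzero solutions of the variational equation satisfy $\frac{\rmd}{\rmd t}\ln\langle Pz,z\rangle\le\lambda_1\le\Lambda-\dot V_1$, so $\|\rmD\phi_t\|^2=O(\rme^{\Lambda t})$ too. Both estimates are uniform on the interior of $K$, which is forward-invariant, and they extend to $K$ by continuity. Thus \eqref{eq_hres} gives the entropy bound. The last claim is the concavity of $\ln\det$ on positive definite matrices.
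\end{proof}

\section{Orbits in a thin curved strip}\label{sec_strip}

Suppose that an orbit almost closes up after expanding area faster than a certificate allows. Then $W$ has to drop across the small gap. If the gap runs along a curved arc, we will see that this takes many straight triangles.

In this section, $\pi$ is a polynomial of degree $n\ge2$ with leading coefficient $\pm1$, and
\[
 y:=\pi(u)-v,\qquad I:=[-1/4,0].
\]

\begin{definition}[Loop]
A $\delta$-loop is a compact orbit arc containing two disjoint subarcs, on each of which $u$ decreases strictly from $0$ to $-1/4$, such that
\[
 0<y(x^-(s))<y(x^+(s))\le\delta\quad\text{for all }s\in I.
\]
Here $x^-(s)$ and $x^+(s)$ are the points with $u=s$ on the earlier and the later subarc, respectively.
\end{definition}

We consider functions $W$ which, for some $G>0$ and $B\ge0$, satisfy on the loop
\begin{align}
 W(x^+(s))&\le W(x^-(s))-G&&\text{for all }s\in I,\label{eq_G}\\
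 W(x(t_2))&\le W(x(t_1))+B&&\text{whenever }t_1\le t_2.\label{eq_B}
\end{align}

\begin{lemma}\label{lem_free}
Let $N\le\delta^{-1/n}/(48n)$ triangles cover a $\delta$-loop. Then there is a closed interval $J\subset I$ of length $1/(40nN)$ such that $\{u\in J,\ 0\le y\le\delta\}$ lies in a single triangle.
\end{lemma}

\begin{proof}
Consider the at most $3N$ lines carrying the edges. On a nonvertical line, $y$ is a polynomial in $u$ of degree $n$ with leading coefficient $\pm1$. There $|y|\le\delta$ forces $u$ to lie within $\delta^{1/n}$ of one of its complex roots. A vertical line has only one value of $u$. Hence the lines meet the strip $\{0\le y\le\delta\}$ only over $3nN$ intervals of total length at most $6nN\delta^{1/n}\le1/8$.

The rest of $I$ has length at least $1/8$ and at most $4nN$ components, so it contains an interval $J$ of the stated length. The strip over $J$ is connected, meets some triangle and avoids its boundary. It is therefore contained in that triangle.
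\end{proof}

\begin{lemma}\label{lem_concave}
Let $\pi(u)=1-u^2$, and let $N$ triangles cover a $\delta$-loop. If $W$ is concave on each triangle and satisfies \eqref{eq_G} and \eqref{eq_B}, then
\[
 N\ge\frac{1}{160\sqrt{\delta(1+B/G)}}.
\]
\end{lemma}

\begin{proof}
Put $r:=1/(160N)$. We have to show $r^2\le\delta(1+B/G)$, so we may assume $r^2>\delta$. Then Lemma \ref{lem_free} gives an interval $J=[s-r,s+r]$ and a triangle containing the strip over $J$. This triangle also contains the midpoint $\bar x$ of $x^-(s-r)$ and $x^-(s+r)$. The first coordinate of $\bar x$ is $s$, and $y(\bar x)\ge r^2$.

Write $x^\pm:=x^\pm(s)$. Both points $x^-(s\pm r)$ precede $x^+$ on the orbit, so \eqref{eq_B} and concavity give $W(\bar x)\ge W(x^+)-B$. The points $x^-,x^+,\bar x$ lie in this order on a vertical line. Concavity along this line yields
\[
 \frac G\delta\le\frac{W(x^-)-W(x^+)}{y(x^+)-y(x^-)}\le\frac{W(x^+)-W(\bar x)}{y(\bar x)-y(x^+)}\le\frac{B}{r^2-\delta},
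\]
which is the claim.
\end{proof}

For higher degrees we replace concavity by the Remez inequality \cite[Sec.~5.1]{BE}: if $Y$ is a real polynomial in one variable of degree at most $d$, and $J'$ is a subset of positive measure of an interval $J$, then
\begin{equation}\label{eq_remez}
 \sup_J|Y|\le(4|J|/|J'|)^d\sup_{J'}|Y|.
\end{equation}

\begin{lemma}\label{lem_poly}
Let $n=2p+1$ and $d=2pn$. There are $\delta_0,C>0$, depending only on $\pi$, with the following property. Let $\delta\le\delta_0$, and let $N\le\delta^{-1/(2d)}$ triangles cover a $\delta$-loop. Let $P$ and $V$ be polynomials of degree at most $p$ on each triangle, with $P$ positive definite. If $W=V+\ln\det P$ satisfies \eqref{eq_G} and \eqref{eq_B}, then $G\le C(1+B\sqrt\delta)$.
\end{lemma}

\begin{proof}
For small $\delta$, Lemma \ref{lem_free} applies. We work on the interval $J$ and the triangle that it provides.

{\bf Step 1: Restriction to the curve.} For a polynomial $Y(u,v)$ of degree at most $2p$, put $Y_0(u):=Y(u,\pi(u))$ and $\|Y\|:=\max_J|Y_0|$. The monomials $u^iv^j$ with $i+j\le2p$ restrict to polynomials of the distinct degrees $i+nj\le d$. So $Y\mapsto Y_0$ is injective, and the coefficients of $Y$ are bounded by $C\max_I|Y_0|$. By \eqref{eq_remez} this is at most $CN^d\|Y\|$. Consequently,
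\begin{equation}\label{eq_close}
 |Y(x^\pm(s))-Y_0(s)|\le C\delta N^d\|Y\|\le C\sqrt\delta\,\|Y\|\qquad(s\in J).
\end{equation}

{\bf Step 2: The determinant.} Take $Y=\det P$. By \eqref{eq_remez}, the closed set $J':=\{s\in J:|Y_0(s)|\ge9^{-d}\|Y\|\}$ has measure at least $|J|/2$. By \eqref{eq_close}, the values of $\ln\det P$ at the points $x^\pm(s)$, $s\in J'$, differ from each other by at most $C$.

{\bf Step 3: The function $V$.} Let $s_*:=\max J'$, and add a constant to $V$ so that $V_0(s_*)=0$. For $s\in J'$, the point $x^-(s)$ lies on the orbit between $x^-(s_*)$ and $x^+(s_*)$. Using \eqref{eq_B} twice, together with Step 2 and \eqref{eq_close}, we obtain
\[
 |V_0(s)|\le B+C+C\sqrt\delta\,\|V\|\qquad(s\in J').
\]
For small $\delta$, \eqref{eq_remez} now gives $\|V\|\le C(B+1)$. Finally, \eqref{eq_G} at $s_*$, Step 2 and \eqref{eq_close} give $G\le C+C\sqrt\delta\,\|V\|$.
\end{proof}

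\section{Description of the systems}\label{sec_systems}

Our systems have a repelling polycycle formed by a parabolic arc and its chord. The entropy is attained at the left corner. An orbit passing at height $\xi$ above the chord expands area during one revolution at a mean rate that exceeds the rate at this corner by order $\xi$. Yet along the parabola it closes up to within $\exp(-c\xi^{-m})$. We first prove these two estimates and then construct nearly optimal certificates. The main results are Theorems \ref{thm_main} and \ref{thm_poly}.

\subsection{One revolution}

From now on, $y:=1-u^2-v$ and $K:=\{v\ge0,\ y\ge0\}$. We consider
\begin{equation}\label{eq_sys}
 \dot u=b(v)y-(1+u)a(v),\qquad\dot v=2u(1+u)a(v)
\end{equation}
for two choices of $a$ and $b$, with integers $m\ge1$ and $k\ge2$:
\[
 f_m:\quad a=v^{m+1},\ b=1+2v;\qquad\qquad g_k:\quad a=1,\ b=k.
\]
The field $f_m$ has degree $m+3$, and $f_1$ is \eqref{eq_quartic}. Put $\Phi(v):=\int_v^1b(s)/a(s)\,\rmd s$ and $H:=\Phi(v)-\ln y$. Direct calculation gives, wherever the terms are defined,
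\begin{gather}
 \dot y=-2uby,\qquad \dv f=-2ub+\tfrac{\rmd}{\rmd t}\ln a-a,\label{eq_div}\\
 \dot H=-2u^2b,\qquad \tfrac{\rmd}{\rmd t}(H-\ln y)=2u(1-u)b.\label{eq_H}
\end{gather}
In particular, $K$ is invariant for $f_m$.

The only equilibrium in $K\cap\{v>0\}$ is $F=(0,v_*)$, where $b(v_*)(1-v_*)=a(v_*)$. For $g_k$ we have $v_*=1-1/k$. For $f_m$ the root is unique and lies in $(1/2,1)$, since $(1+2v)(1-v)-v^{m+1}$ is concave on $[0,1]$, positive on $[0,1/2]$ and negative at $1$.

\begin{lemma}\label{lem_turn}
Consider $f_m$ with small $\xi>0$, or $g_k$ with large $k$ and $\xi=3/4$. The orbit with $x(0)=(0,\xi)$ meets $\{u=0\}$ at a last negative time $t^-$ and a first positive time $t^+$. The arc over $[t^-,t^+]$, called the turn, has the following properties.
\begin{enumerate}
\item[(i)] On $(t^-,0)$ we have $u<0$, $\dot v<0$ and $\dot y>0$. On $(0,t^+)$ the signs are reversed.
\item[(ii)] On the turn, $0<y\le\exp\bigl(-\tfrac12[\Phi(\xi)-\Phi(v)]\bigr)$.
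\item[(iii)] If $|\dot u|\ge\gamma>0$ at all points of the turn in a band $\{|u|\le\kappa\}$, then the turn spends time at most $4\kappa/\gamma$ in this band. Moreover, it ends with an arc on which $u$ decreases from $\kappa$ to $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\dot u(0)>0$. Follow the orbit forward while $u>0$, and backward while $u<0$. In both directions $v$ increases and $y$ decreases but stays positive, so the orbit stays in $K$. By \eqref{eq_H}, we have $\Phi(v)-2\ln y\ge\Phi(\xi)$ on the forward part and $\Phi(v)-\ln y\ge\Phi(\xi)$ on the backward part. As $y<1$, both imply the inequality in (ii).

If one of the two parts never returned to $\{u=0\}$, it would converge by monotonicity to an equilibrium with $v\ge\xi$, hence to $F$. But $F$ violates the inequality in (ii). For $f_m$ this is because $\Phi(\xi)\to\infty$ as $\xi\to0$, and for $g_k$ because $1/k>\rme^{1/2-k/8}$. This proves the existence of $t^\pm$, (i) and (ii).

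In (iii), $u$ is strictly monotone on each maximal subarc of the turn in the band. Each such subarc therefore contains exactly one of the three zeros of $u$. On these subarcs $u$ runs from $0$ to $-\kappa$, from $-\kappa$ to $\kappa$, and from $\kappa$ to $0$.
\end{proof}

\subsection{Loops with excess expansion}

For $f_m$, put
\[
 M:=\frac1{m\xi^m},\qquad\tau:=\frac1{(m+1)\xi^{m+1}}.
\]

\begin{lemma}\label{lem_loop}
As $\xi\to0$, the orbit of $f_m$ through $(0,\xi)$ contains a $\delta$-loop in the interior of $K$, with $\delta=C\rme^{-M/2}$ and duration at most $(1+o(1))\tau$. Uniformly in $s\in I$, the arc from $x^-(s)$ to $x^+(s)$ satisfies
\begin{equation}\label{eq_gain}
 \int(\dv f_m-2)\,\rmd t\ge(2-o(1))M.
\end{equation}
\end{lemma}

\begin{proof}
Fix $\kappa\in(0,1)$. The error terms may depend on $\kappa$, which we let tend to $1$ at the end.

{\bf Step 1: The loop.} Since $\Phi(\xi)-\Phi(2\xi)\to\infty$, Lemma \ref{lem_turn}(ii) shows that at each point of the turn $v\le2\xi$ or $y=o(1)$. In the band $\{|u|\le\kappa\}$ we have $v+y\ge1-\kappa^2$. There, for some $\gamma=\gamma(\kappa)>0$, the first alternative gives $\dot u\ge\gamma$ and the second gives $\dot u\le-\gamma$. So the turn spends time $O(1)$ in the band.

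Since $\dot u(t^\pm)\le0$, the second alternative holds at $t^\pm$. Thus $v(t^\pm)=1-o(1)$, and $\Phi(\xi)\ge M-1$ gives $y(t^\pm)\le C\rme^{-M/2}$. Near the parabolic arc over $I$ we have $\dot u\le-c$ and $|\dot y|\le C|y|$. Starting from either time $t^\pm$, the orbit therefore reaches $u=-1/4$ in bounded time, with $y\le\delta:=C\rme^{-M/2}$.

By \eqref{eq_H}, $H(x^+(s))<H(x^-(s))$. For fixed $u\in I$ and $0<y\le\delta$ we have $\partial H/\partial y=b/a-1/y<0$. Hence $y(x^-(s))<y(x^+(s))$, and we have a $\delta$-loop. Both the loop and the arc in \eqref{eq_gain} differ from the turn by arcs of bounded duration. It suffices to prove the two estimates for the turn.

{\bf Step 2: The duration.} Let $w:=1/(mv^m)$, so that $\dot w=-2u(1+u)$. We have $w(0)=M$ and $w(t^\pm)=O(1)$, and $w$ changes by $O(1)$ in the band. Thus
\begin{equation}\label{eq_w}
 \int_{u\le-\kappa}\dot w\,\rmd t=M+O(1),\qquad\int_{u\ge\kappa}\dot w\,\rmd t=-M+O(1).
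\end{equation}
In particular, the time spent in $\{u\ge\kappa\}$ is $O(M)=o(\tau)$. On $K$ we have $v\le2(1+u)$, so
\begin{equation}\label{eq_speed}
 |\dot v|\ge\kappa v^{m+2}\quad\text{for }|u|\ge\kappa.
\end{equation}
The time spent in $\{u\le-\kappa\}$ is therefore at most $\tau/\kappa$. The total duration is at most $(1/\kappa+o(1))\tau$.

{\bf Step 3: The divergence.} We integrate the formula in \eqref{eq_div}. The term $\frac{\rmd}{\rmd t}\ln a$ contributes $o(1)$. By \eqref{eq_speed}, $\int a\,\rmd t\le(2/\kappa)\ln(1/\xi)+O(1)=o(M)$. For the remaining terms we use, for $u\ne0$, the identity
\[
 -2ub-2=\omega(u)\dot w+4uy,\qquad\omega(u):=\frac1u+2-2u.
\]
Since $|4uy|\le2|\dot y|$, the last term contributes $O(1)$, and so does the time in the band. The function $\omega$ decreases on $[-1,0)$ and on $(0,1]$, and $\dot w$ has the sign of $-u$. By \eqref{eq_w},
\[
 \int_{|u|\ge\kappa}\omega(u)\dot w\,\rmd t\ge\bigl(\omega(-\kappa)-\omega(\kappa)\bigr)M-O(1)=\Bigl(4\kappa-\frac2\kappa\Bigr)M-O(1).
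\]
Letting $\kappa\to1$ in Steps 2 and 3 completes the proof.
\end{proof}

\subsection{Certificates with a constant metric}

We work on the rectangle $R:=[-1,1]\times[0,1]\supset K$. Write $E_\pm:=(\pm1,0)$ for the corners of $K$, and $\Sigma:=\max\{0,\lambda_1,\lambda_1+\lambda_2\}$.

\begin{lemma}\label{lem_P}
For each $f_m$ there is a constant metric $P$ with $\Sigma(E_-)=4$, $\Sigma(E_+)<4$ and $\Sigma(F)<4$. For $m=1$ one can take
\begin{equation}\label{eq_P}
 P=\frac1{36}\begin{pmatrix}4&-2\\-2&37\end{pmatrix},
\end{equation}
and then $\lambda_2\le0$ on $R$.
\end{lemma}

\begin{proof}
Let $P$ be the Euclidean metric in the coordinates $(\rho(2u-v),v)$, where $0<\rho\le1$. If $X$ is the Jacobian of $f_m$ in these coordinates, then $\lambda_1,\lambda_2$ are the eigenvalues of $X+X^\top$. With $q:=v_*^{m+1}<1$ and $\sigma:=4v_*-1+(m+1)v_*^m>0$, we find
\[
 X(E_-)=\begin{pmatrix}2&0\\0&0\end{pmatrix},\quad
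 X(E_+)=\begin{pmatrix}-2&-4\rho\\0&0\end{pmatrix},\quad
 X(F)=\begin{pmatrix}-2q&-2\rho(q+\sigma)\\q/\rho&q\end{pmatrix}.
\]
Thus $\Sigma(E_-)=4$ and $\Sigma(E_+)=2\sqrt{1+4\rho^2}-2<4$. The choice $\rho^2=q/(2q+2\sigma)$ gives $\Sigma(F)=2q<4$.

For $m=1$ we take $\rho=1/6$ instead, which gives \eqref{eq_P}. Here $v_*=(1+\sqrt{13})/6$ and $\sigma=\sqrt{13}$, so $\Sigma(F)\le2q+|6q-(q+\sigma)/3|<3.4$. At a general point,
\begin{align*}
 X_{11}&=-2ub-2(1+u)v^2,& 3X_{12}&=2y-(1+u)b-(1+u)v^2-2(1+u)^2v,\\
 X_{21}&=6(1+2u)v^2,& X_{22}&=(1+2u)v^2+4u(1+u)v.
\end{align*}
Suppose that $X+X^\top$ is positive definite at a point of $R$, and put $s:=-u$. From $X_{11}>0$ we get $s>0$. From $X_{22}>0$ we get $s<1/2$ and $s/(1-s)<v/4$. Then $X_{11}>0$ gives $v^2<bs/(1-s)<(1+2v)v/4$. Hence $v<1/2$ and $s<v/4<1/8$. In this range,
\[
 3(X_{11}+X_{22})=3(2s+4s^2v-v^2)\le\tfrac32v-\tfrac52v^2,\qquad
 3X_{12}\ge1-6v-v^2,\qquad 3X_{21}\ge\tfrac{27}2v^2.
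\]
It follows that $3(X_{11}+X_{22}-X_{12}-X_{21})\le-(1-\tfrac{15}2v+15v^2)<0$. So the quadratic form of $X$ is negative at $(1,-1)$, a contradiction.
\end{proof}

\begin{lemma}\label{lem_V}
Let $P$ be as in Lemma \ref{lem_P}. For every small $\ep>0$ there is a smooth function $V$, on a neighborhood of $R$ independent of $\ep$, such that
\[
 \Sigma+\dot V\le4+C\ep\ \text{ on }R,\qquad\|V\|_{C^2}\le\exp(C\ep^{-m}).
\]
\end{lemma}

\begin{proof}
All inequalities below are on $R$, where $-v\le y\le1$.

{\bf Step 1: The excess.} The nonnegative function $(1-u)v+|y|$ vanishes only at $E_\pm$. Near $E_-$ it is at least a constant times the distance to $E_-$, because $1+u=(v+y)/(1-u)$. As $\Sigma$ is Lipschitz, Lemma \ref{lem_P} yields a constant $C_0$ with
\begin{equation}\label{eq_excess}
 \Sigma-4\le C_0\bigl((1-u)v+|y|\bigr).
\end{equation}

{\bf Step 2: Correction along the polycycle.} We allow errors of size
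\[
 \EC:=\ep+\ep^{-m}|y|\,\mathbf 1_{\{v\ge\ep/2\}}.
\]
Considering $v<\ep/2$ and $v\ge\ep/2$ separately shows that $v|y|\le\EC$ and $|y|\le y+2\EC$. Furthermore, $y-\dot u\le2v|y|+2v^2$ and $v^2\le2(1-u)v+v|y|$. Therefore
\begin{equation}\label{eq_first}
 |y|-\dot u\le4(1-u)v+6\EC.
\end{equation}
Fix a smooth function $\chi$ which equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Put $\eta(v):=\chi(v/\ep)v^{-m}$ and $\psi_0:=u(1-u)\eta(v)$. Then
\[
 \dot\psi_0=(1-2u)\eta\,\bigl(by-(1+u)v^{m+1}\bigr)+2u^2(v+y)v^{m+1}\eta'.
\]
The functions $v^m\eta$ and $v^{m+1}\eta'$ are bounded uniformly in $\ep$ and vanish for $v\le\ep/2$. So the terms containing $y$ are $O(\EC)$. For $v\ge\ep$, the other terms add up to $-v\,(1-u+2(m-1)u^2)\le-(1-u)v$. For $v\le\ep$ they are $O(\ep)$, as is $(1-u)v$. Hence $(1-u)v+\dot\psi_0\le C\EC$. Together with \eqref{eq_excess} and \eqref{eq_first}, this shows that $\psi:=C_0(5\psi_0-u)$ satisfies $\Sigma+\dot\psi\le4+C\EC$.

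{\bf Step 3: The equilibrium $F$.} Fix an open disc $\Delta$ around $F$ on which $\Sigma\le4$ and whose closure lies in the interior of $K$. Multiply $\psi$ by a fixed smooth function which vanishes on $\Delta$ and equals $1$ outside a compact subset of the interior of $K$. Call the product $\tilde\psi$. For small $\ep$, on this compact subset $\psi$ does not depend on $\ep$, and $\EC\ge c$. Thus
\begin{equation}\label{eq_cut}
 \Sigma+\dot{\tilde\psi}\le4\ \text{ on }\Delta,\qquad\Sigma+\dot{\tilde\psi}\le4+C\EC\ \text{ on }R\setminus\Delta.
\end{equation}

{\bf Step 4: Correction away from the polycycle.} Let $U:=y^2\rme^{-2\Phi(v)}$ for $v>0$ and $U:=0$ for $v\le0$. This function is smooth, and $\dot U=4u^2bU$. For a small fixed $t_0>0$, the function $\tilde U:=\int_0^{t_0}U\circ\phi_t\,\rmd t$ is smooth near $R$, and
\[
 \dot{\tilde U}(x)=U(\phi_{t_0}(x))-U(x)\ge4U(x)\int_0^{t_0}u(\phi_t(x))^2\,\rmd t.
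\]
The integral vanishes only at equilibria on $\{u=0\}$, so within $R$ only at $F$. Hence $\dot{\tilde U}\ge0$ on $R$, and $\dot{\tilde U}\ge cU$ on $R\setminus\Delta$.

For $v\ge\ep/2$ we have $\Phi(v)\le C\ep^{-m}$. Since $\ep^{-m}|y|\le\ep+\ep^{-2m-1}y^2$, we get $\EC\le2\ep+\exp(C\ep^{-m})U$. By \eqref{eq_cut}, the function $V:=\tilde\psi-\exp(C_1\ep^{-m})\tilde U$ satisfies the required differential inequality if $C_1$ is large enough. The bound on $\|V\|_{C^2}$ holds because $\tilde U$ is fixed and $\|\tilde\psi\|_{C^2}=O(\ep^{-m-2})$.
\end{proof}

\subsection{The order of convergence}

\begin{theorem}\label{thm_main}
For every $m\ge1$ we have $h_{\res}(f_m;K)=2/\ln2$, and for all sufficiently large $N$,
\[
 (\ln N)^{-1/m}\le h_N(f_m;K)-h_{\res}(f_m;K)\le C(\ln N)^{-1/m}.
\]
For $m=1$, the upper bound is achieved by the simplified procedure of \cite[Sec.~4.3]{HK}, with the metric \eqref{eq_P}, $\widetilde m=1$ and a uniform grid on $R$.
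\end{theorem}

\begin{proof}
{\bf Step 1: The upper bound and the entropy.} Let $j:=\lfloor\sqrt N/2\rfloor$. Divide $R$ into squares of side $1/j$ and halve each square, which gives $4j^2\le N$ triangles. Take $P,V$ from Lemma \ref{lem_V} with $\ep:=(C_2/\ln j)^{1/m}$, where $C_2$ is so large that $\|V\|_{C^2}/j\le\ep$. The gradient of the CPA interpolant $\hat V$ differs from $\nabla V$ by at most $C\ep$. So $(P,\hat V,\hat V)$ is a certificate of value $4+C\ep$.

Letting $N\to\infty$, Lemma \ref{lem_W} gives $h_{\res}\le2/\ln2$. The eigenvalue $2$ at the equilibrium $E_-$ gives the reverse inequality by \eqref{eq_hres}. This proves the entropy formula and the upper bound.

For constant $P$, the constraints in \cite{HK} at a vertex $x$ of a triangle $S$ of this grid have the form
\[
 A(x)-\mu(x)P+c_1j^{-2}\,\mathrm{Id}\preceq0,\qquad
 \nabla\hat V|_S\cdot f(x)+c_2j^{-2}\|\nabla\hat V|_S\|_1+\widetilde m\mu(x)\le Q,
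\]
with $c_1,c_2$ independent of $j$. For $m=1$, Lemma \ref{lem_P} permits $\widetilde m=1$. The constraints then hold with $\mu(x):=\Sigma(x)+c_1j^{-2}\|P^{-1}\|$ and $Q:=4+C\ep$.

{\bf Step 2: The lower bound.} Let $\theta:=9/10$. For small $\xi$ put $\ep:=2\theta(1+1/m)\xi$, so that $\ep\tau=2\theta M$. Suppose that there is a certificate of value $4+2\ep$ with at most $N$ triangles. On the loop of Lemma \ref{lem_loop}, inequality \eqref{eq_W} gives
\[
 W(x^+(s))-W(x^-(s))\le2\ep(1+o(1))\tau-(4-o(1))M=-(4-4\theta-o(1))M.
\]
It also bounds every increase of $W$ along the loop by a constant times the duration. Thus \eqref{eq_G} and \eqref{eq_B} hold with
\begin{equation}\label{eq_data}
 G=M/10,\qquad B=C\tau,\qquad\delta=C\rme^{-M/2}.
\end{equation}
Since $B/G$ is polynomial in $1/\xi$, Lemma \ref{lem_concave} yields $N>\rme^{\theta M/4}$ for small $\xi$.

Given a large $N$, choose $\xi$ with $\theta M/4=\ln N$. Then no certificate with at most $N$ triangles has value $4+2\ep$ or less. Hence
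\[
 h_N-h_{\res}\ge\frac{\ep}{\ln2}=\frac{\theta^{1+1/m}}{\ln2}\cdot\frac{2+2/m}{(4m)^{1/m}}\cdot(\ln N)^{-1/m}.
\]
Both constant factors are at least one, because $\theta^2>\ln2$ and $(2+2/m)^m\ge2^{m+1}\ge4m$.
\end{proof}

\begin{theorem}\label{thm_poly}
Let $m,p\ge1$ and $\Psi(u,v):=(u,v+u^{2p+1})$. Then $\tilde f:=\Psi_*f_m$ is a polynomial vector field with integer coefficients and restoration entropy $2/\ln2$ on $\tilde K:=\Psi(K)$. For all sufficiently large $N$,
\[
 c(\ln N)^{-1/m}\le h_{N,p}(\tilde f;\tilde K)-h_{\res}(\tilde f;\tilde K)\le C(\ln N)^{-1/m}.
\]
\end{theorem}

\begin{proof}
The map $\Psi$ and its inverse have integer coefficients and Jacobian determinant one. So $\Psi$ preserves the divergence and, by \eqref{eq_hres}, the entropy. It maps the loops of Lemma \ref{lem_loop} to $\delta$-loops for $\pi(u)=1-u^2+u^{2p+1}$.

With $\ep$ and $\xi$ related as in Step 2 above, a certificate of degree $p$ and value $4+2\ep$ again satisfies \eqref{eq_G} and \eqref{eq_B} with the data \eqref{eq_data}. As $\xi\to0$, we have $G\to\infty$ and $B\sqrt\delta\to0$. By Lemma \ref{lem_poly}, the certificate has more than $\delta^{-1/(2d)}\ge\exp(c\ep^{-m})$ triangles. This is the lower bound.

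For the upper bound, transport $P$ and $V$ from Lemma \ref{lem_V} by $\Psi$. The transported metric is smooth and independent of $\ep$. Interpolate both functions on those triangles of a grid of side $1/j$ that meet the interior of $\tilde K$. This changes the left-hand sides in \eqref{eq_cert} by at most $\exp(C\ep^{-m})/j$ and uses $O(j^2)$ triangles. We conclude as in Step 1 above.
\end{proof}

\begin{remark}
Inequality \eqref{eq_W} also holds for arbitrary $C^1$-functions satisfying \eqref{eq_cert}. If they estimate $h_{\res}(f_m;K)$ to within a small $\ep$, then by \eqref{eq_data} the Lipschitz constant of $W$ on $K$ is at least $G/\delta\ge\exp(c\ep^{-m})$. In particular, no $C^1$-metric gives the exact value. For the conformal metrics $\rme^{r(x)}P$ of \cite{KHG}, the gradient of the polynomial $r$ has to be exponentially large in $\ep^{-m}$, whatever its degree.
\end{remark}

\begin{remark}\label{rem_dim1}
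In dimension one, polynomially many cells always suffice. Let $f$ be $C^2$ on a compact forward-invariant interval, and let $\beta$ be the maximum of $0$ and the values of $f'$ at the zeros of $f$. Then $h_{\res}\ge\beta/\ln2$.

Suppose that $f'(x)\ge\beta+\ep$. Within distance $c\ep$ of $x$ we have $f'\ge\beta+\ep/2$, so $f$ has no zero there. Moving from $x$ in the direction in which $|f|$ decreases, we either travel the full distance $c\ep$ or reach an endpoint at which $f\ne0$. In both cases $|f(x)|\ge c\ep^2$, with $c$ depending on $f$. For small $\ep$, the functions $P=1$ and $V=-\ln(f^2+\ep^6)$ therefore satisfy
\[
 \lambda_1+\dot V=\frac{2f'\ep^6}{f^2+\ep^6}\le2\beta+2\ep.
\]
Since $V''=O(\ep^{-6})$, interpolation on $O(\ep^{-7})$ equal intervals gives an error $O(\ep)$.
\end{remark}

\section{An example: a stable quadratic system}\label{sec_quadratic}

We now turn to $g_k$, that is,
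\[
 \dot u=k(1-u^2-v)-(1+u),\qquad\dot v=2u(1+u),
\]
on the set $K_k:=\{y\ge\rme^{-kv}\}$. In the coordinates $(u,\ln y)$ this is a damped Toda oscillator. For large $k$, the parabola $\{y=0\}$ is a canard.

\begin{theorem}\label{thm_quadratic}
For all sufficiently large $k$, the set $K_k$ is compact, convex and forward-invariant, and it is attracted to the hyperbolic sink $F$. We have $h_{\res}(g_k;K_k)=0$, and a CPA certificate of value $0$ exists. However,
\[
 h_N(g_k;K_k)\ge k/700\quad\text{for all }N\le\rme^{k/65}.
\]
Moreover, every CPA function which decreases strictly along all nonstationary orbits in $K_k$ needs more than $\rme^{k/65}$ triangles.
\end{theorem}

\begin{proof}
{\bf Step 1: Stability.} Here $H=k(1-v)-\ln y$ is convex, and $K_k=\{y>0,\ H\le k\}$. This set is closed, and it lies in $K$ because $\rme^{-kv}>1-v$ for $v<0$. It contains $F$ in its interior. By \eqref{eq_H} and LaSalle's principle, it is forward-invariant and all its orbits converge to $F$.

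The Jacobian at $F$ has trace $-1$ and determinant $2k$. By compactness, $\rmD\phi_t\to0$ uniformly on $K_k$, so $h_{\res}=0$. For large $T$, the metric $P=\int_0^T\rmD\phi_t^\top\rmD\phi_t\,\rmd t$ has $A=\rmD\phi_T^\top\rmD\phi_T-\mathrm{Id}$, which is negative definite on $K_k$. Its interpolant on a fine grid gives a certificate of value $0$.

{\bf Step 2: The turn.} Take the turn of Lemma \ref{lem_turn} with $\xi=3/4$. On it, $v\ge3/4$, $|u|\le1/2$ and $y\le\rme^{-k(v-3/4)/2}$. On $(t^-,0)$ we have $|\rmd\ln y/\rmd v|=k/(1+u)\le2k$. Hence $H(x(t^-))\le k/4+k/2+\ln4<k$, and the orbit lies in the interior of $K_k$ from time $t^-$ on.

In the band $\{|u|\le1/4\}$ there are two cases. If $v\le7/8$, then $y\ge1/16$ and $\dot u\ge2/3$. If $v>7/8$, then $y\le\rme^{-k/16}$ and $\dot u\le-2/3$. So the turn spends time at most $3/2$ in the band. Outside the band, $|\dot v|\ge3/8$. The total variation of $v$ is at most $1/2$, so the time spent there is at most $4/3$.

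{\bf Step 3: The loop.} At $t^\pm$ the second case holds and $v=1-y$, so $y\le2\rme^{-k/8}$. As long as $u\in I$ and $ky\le1/12$, we have $\dot u\le-2/3$ and $|\rmd\ln y/\rmd u|\le3k|u|$. Under these conditions $y$ grows by a factor of at most $\rme^{3k/32}$, so the condition on $y$ persists. From either time $t^\pm$, the orbit thus reaches $u=-1/4$ within time $3/8$, with $y\le\delta:=2\rme^{-k/32}$. Since $\partial H/\partial y=k-1/y<0$ in this strip, the two passages are ordered as in Lemma \ref{lem_loop}. We obtain a $\delta$-loop of duration less than $4$.

{\bf Step 4: The estimate.} The arc from $x^-(s)$ to $x^+(s)$ contains the end of the turn, where $u$ decreases from $1/4$ to $0$ with $|\dot u|\le5/4$. Hence $\int u^2\,\rmd t\ge1/240$ on this arc. The value of $\Phi$ is larger at $x^+(s)$ than at $x^-(s)$, so \eqref{eq_div} and \eqref{eq_H} give
\[
 \int\dv g_k\,\rmd t\ge\ln\frac{y(x^+(s))}{y(x^-(s))}-4\ge2k\int u^2\,\rmd t-4\ge\frac k{120}-4.
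\]
On the loop, $|\dv g_k|\le k+1$. By \eqref{eq_W}, a CPA certificate of value at most $k/500$ satisfies \eqref{eq_G} and \eqref{eq_B} with $G=k/120$ and $B=9k$. Lemma \ref{lem_concave} then gives $N\ge c\,\rme^{k/64}>\rme^{k/65}$. As $1000\ln2<700$, the bound on $h_N$ follows.

A CPA function that decreases strictly along the loop satisfies \eqref{eq_G} with some $G>0$ and \eqref{eq_B} with $B=0$. So Lemma \ref{lem_concave} also proves the last claim.
\end{proof}

\section{Concluding remarks}\label{sec_concl}

Although metrics approximate restoration entropy arbitrarily well \cite{KMP}, no estimate of the form $h_N-h_{\res}=O((\ln N)^{-\alpha})$ with a fixed $\alpha>0$ holds for all planar polynomial systems. This remains true if the implied constant may depend on the system, if the mesh is chosen optimally, and if elements of any fixed degree are used. By Remark \ref{rem_dim1}, two is the smallest dimension in which this happens.

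These are worst-case results, and the Lorenz system studied in \cite{HK} behaves differently. Its analytical bound $(\sqrt{1201}-11)/(2\ln2)\approx17.064$ from \cite{PM} equals the unstable eigenvalue at the origin divided by $\ln2$. As is known, this bound is therefore exact on sets containing a neighborhood of the origin to which it applies, cf.~\cite{MP}. In particular, the smaller values in Table 1 of the arXiv version of \cite{HK} cannot be upper bounds for the restoration entropy on such sets.

Our mesh bounds concern straight triangles and a fixed degree. They do not cover curved elements, or methods such as \cite{PG} in which the degree grows. We also do not know whether every planar polynomial system satisfies $h_N-h_{\res}=O((\ln N)^{-\alpha})$ for some $\alpha>0$ of its own. If so, the family $f_m$ would exhaust the possible degrees of slowness in the plane.

\end{document}
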